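# Smooth Merit Functions and Safe Step Sizes for Newton's Method on the Natural Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for the natural residual of a variational inequality is usually globalized by mixing it with steps of another kind. We determine when a smooth merit function makes those steps unnecessary. Consider a coercive semismooth equation with nonsingular Newton matrices. A smooth function that decreases along every Newton direction exists for every right-hand side if and only if, at each point, all convex combinations of the *inverses* of the Newton matrices are nonsingular. This condition holds for every variational inequality with a continuously differentiable, strongly monotone function and a semismooth projection. It yields a globally and superlinearly convergent method that takes Newton steps only. The condition fails for a $P$-matrix of order three. For boxes, we also determine which constant step sizes are safe in every dimension, in terms of a condition number $\kappa$ of strong monotonicity. A step size $\kappa^{-O(\kappa)}$ gives global linear convergence for affine problems and, after a further reduction, for problems with a Lipschitzian Jacobian. For large $\kappa$, a step size below $\kappa^{-\kappa/40}$ can still cycle.

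**Key words:** Variational inequality problem, natural residual, merit function, semismooth Newton method, global convergence, step size.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *variational inequality problem* asks for a point $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in X .$$
Its solutions are the zeros of the *natural residual*
$$r(x):=x-\Pi(x-F(x)),\tag{1}$$
where $\Pi$ is the Euclidean projection onto $X$. The semismooth Newton method [17] uses the *Newton matrices* and *Newton directions*
$$\mathcal H(x):=\{I-P+PF'(x)\mid P\in\partial_B\Pi(x-F(x))\},\tag{2}$$
$$D(x):=\{-H^{-1}r(x)\mid H\in\mathcal H(x)\}.\tag{3}$$
If $X$ is a box $[l,u]$, possibly unbounded, then $P$ is diagonal with entries $0$ and $1$, and $\mathcal H(x)$ contains $\partial_Br(x)$.

The method is fast near a regular solution. It is hard to globalize because $\|r\|^2$ is nonsmooth and $D$ is discontinuous. For boxes, Kanzow and Fukushima [13] monitor the iterates by the D-gap function and take a gradient step when the Newton direction is rejected; see also [8]. They observe that any differentiable merit function $\Psi$ growing like $\|r\|^2$ could be used, and they leave open how $\Psi$ should be chosen. None of the large problems in their table needed a gradient step. This suggests asking when $\Psi$ can be chosen so that every Newton direction is a descent direction.

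For suitably scaled strongly convex quadratic minimization problems, the forward-backward envelope [16] has this descent property, but its construction needs a symmetric Jacobian. Other globalizations solve a nonlinear or polyhedral subproblem [9, 15], search along a piecewise linear path [18], impose additional hypotheses on the directions [12], or regularize the Newton matrix of a minimization problem [1]. To our knowledge, the question has remained open even for linear complementarity problems with a nonsymmetric positive definite matrix.

We answer it for coercive semismooth equations with nonsingular Newton matrices. A suitable $\Psi$ exists for all right-hand sides exactly when the convex hull of $\{H^{-1}\mid H\in\mathcal H(x)\}$ never contains a singular matrix. This differs from the familiar requirement that the convex hull of $\mathcal H(x)$ contain no singular matrix, which turns out to be insufficient. The new condition holds whenever $F$ is strongly monotone and $\Pi$ is semismooth. The projection is semismooth for all semialgebraic $X$ [4], including polyhedra, second-order cones and the semidefinite cone.

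Section 2 introduces the condition and verifies it for strongly monotone problems. Section 3 proves the characterization and shows that $\Psi$ cannot be given by a fixed formula in $x$ and $F(x)$. Section 4 gives an algorithm that relies on the existence of $\Psi$ without evaluating it. Section 5 determines, up to a constant in the exponent, the step sizes that are safe for strongly monotone box constrained problems in all dimensions. Section 6 contains final remarks.

Norms are Euclidean, and logarithms are natural. The set $\partial_BG(x)$ consists of all limits of Jacobians of $G$ at points tending to $x$. Positive definite matrices need not be symmetric.

## 2 Preliminaries

We consider a general function $r:\mathbb R^n\to\mathbb R^n$ with nonempty sets $\mathcal H(x)$ of $n\times n$ matrices, and define $D(x)$ by (3). We make the following assumptions.

**(A1)** The function $r$ is locally Lipschitzian. The mapping $\mathcal H$ is locally bounded and has a closed graph, and all its matrices are nonsingular.

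**(A2)** For every $x$, $\ \sup_{H\in\mathcal H(x')}\|r(x')-r(x)-H(x'-x)\|=o(\|x'-x\|)$ as $x'\to x$.

**(A3)** $\|r(x)\|\to\infty$ as $\|x\|\to\infty$.

By (A1), the inverses $H^{-1}$ are bounded on bounded sets, and $D$ is upper semicontinuous with compact values. If $r(x^*)=0$, then (A2) gives the usual estimate
$$\sup_{d\in D(x)}\|x+d-x^*\|=o(\|x-x^*\|).\tag{4}$$
Since $\|d\|=O(\|r(x)\|)$, the ratio $\|r(x)\|/\|x-x^*\|$ lies between two positive constants near $x^*$. The zeros of $r$ are therefore isolated, and by (A3) there are finitely many.

Our first lemma says that $\mathcal H$ is conservative in the sense of Bolte and Pauwels [5]. The connection between this property and semismoothness is studied in [7]. We include a proof of the implication that we need.

**Lemma 2.1** *Assume (A1) and (A2), and let $\gamma$ be a Lipschitzian curve. Then, for almost all $s$,*
$$(r\circ\gamma)'(s)=H\gamma'(s)\qquad\forall H\in\mathcal H(\gamma(s)).$$

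**Proof.** For positive integers $i,j$, let $E_{ij}$ be the set of all $s$ such that
$$\|r(x')-r(\gamma(s))-H(x'-\gamma(s))\|\le\|x'-\gamma(s)\|/i$$
whenever $\|x'-\gamma(s)\|\le1/j$ and $H\in\mathcal H(x')$. For each $i$, these sets cover the parameter interval. Discard the countably many points that are isolated in some $E_{ij}$, and the null set on which $\gamma$ or $r\circ\gamma$ is not differentiable.

For each $i$, a remaining point $s$ is a limit of points $s'\ne s$ of one set $E_{ij}$. Apply the inequality at $s'$ with $x'=\gamma(s)$, divide by $|s-s'|$, and let $s'\to s$. We obtain $\|(r\circ\gamma)'(s)-H\gamma'(s)\|\le\|\gamma'(s)\|/i$ for all $H\in\mathcal H(\gamma(s))$ and all $i$. □

**Definition 2.2** *The mapping $\mathcal H$ is* inversely regular *if, for every $x$, all matrices in $\operatorname{conv}\{H^{-1}\mid H\in\mathcal H(x)\}$ are nonsingular.*

The next result supplies our main class of examples. Inequality (5) in its proof is a linearized form of the firm nonexpansiveness behind Douglas–Rachford splitting [14].

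**Proposition 2.3** *Let $F$ be strongly monotone and let $\Pi$ be semismooth. Then (1) and (2) satisfy (A1)–(A3), and $\mathcal H$ is inversely regular.*

**Proof.** Since $\Pi$ is firmly nonexpansive, every $P\in\partial_B\Pi(z)$ satisfies $(Pv)^T(v-Pv)\ge0$ for all $v$. Let $M=F'(x)$, $H=I-P+PM$ and $Hh=y$. For $v=h-Mh$ we have $Pv=h-y$ and $v-Pv=y-Mh$. Hence
$$y^T(I+M)h\ge\|y\|^2+h^TMh.\tag{5}$$
Taking $y=0$ shows that $H$ is nonsingular. Moreover, $y^T(I+M)Ay\ge\|y\|^2$ holds for $A=H^{-1}$, and therefore for every convex combination $A$ of such inverses. This proves inverse regularity. The rest of (A1) is clear, and (A2) follows from the semismoothness of $\Pi$ and the continuity of $F'$.

For (A3), let $x^*$ be the solution, $h=x-x^*$ and $f=F(x)-F(x^*)$, and suppose that $\|r(x)\|\le R$. Firm nonexpansiveness gives $(h-r(x))^T(r(x)-f)\ge0$, so that
$$h^Tf\le R(\|h\|+\|f\|).$$
Let $C$ be the maximum of $\|F(x^*+w)-F(x^*)\|$ over $\|w\|=2R$, and choose such a $w$ with $w^Tf=2R\|f\|$. Monotonicity at the points $x$ and $x^*+w$ yields $2R\|f\|\le h^Tf+C(\|h\|+2R)$. Thus $h^Tf\le(2R+C)\|h\|+2RC$, and strong monotonicity bounds $\|h\|$. □

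## 3 Existence of a Merit Function

We first show that inverse regularity prevents short Newton steps from being misled by the discontinuities of $D$. A *$\delta$-chain* is a finite sequence $x^0,\dots,x^N$, $N\ge0$, with
$$x^{j+1}=x^j+t_jd^j,\qquad 0<t_j<\delta,\qquad d^j\in D(\xi^j)\ \text{ for some }\xi^j\text{ with }\|\xi^j-x^j\|<\delta .$$
Its *duration* is $\tau=\sum_jt_j$. The passage from such sequences to a differential inclusion is standard; see, e.g., [3].

**Lemma 3.1** *Assume (A1), (A2) and inverse regularity. For every compact set $K$ and every $\eta>0$, there is a $\delta\in(0,1)$ such that all $\delta$-chains in $K$ of duration $\tau\le2$ satisfy*
$$\|r(x^N)-e^{-\tau}r(x^0)\|\le\eta .$$

**Proof.** Otherwise there are violating chains with $\delta\to0$. Interpolate them linearly, spending time $t_j$ on step $j$, and extend them as constants up to time $2$. These curves are uniformly Lipschitzian. Along a subsequence they converge uniformly to a curve $\gamma$, and their durations converge to some $\tau$.

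Let $\gamma$ be differentiable at $s\in(0,\tau)$, and let $\varepsilon>0$. By upper semicontinuity, on a fixed small interval around $s$ the velocities of the approximating curves eventually lie within $\varepsilon$ of $\operatorname{conv}D(\gamma(s))$. So do the difference quotients of $\gamma$ on that interval. Hence
$$\gamma'(s)=-A\,r(\gamma(s))$$
for some $A\in\operatorname{conv}\{H^{-1}\mid H\in\mathcal H(\gamma(s))\}$.

By Lemma 2.1, for almost all $s$ we also have $\gamma'(s)=H^{-1}(r\circ\gamma)'(s)$ for *every* $H\in\mathcal H(\gamma(s))$. Averaging gives
$$\gamma'(s)=A\,(r\circ\gamma)'(s)$$
with the same $A$. Since $A$ is nonsingular, $(r\circ\gamma)'=-r\circ\gamma$ almost everywhere on $(0,\tau)$. Thus $r(\gamma(\tau))=e^{-\tau}r(\gamma(0))$, a contradiction. □

We can now prove the characterization. Taking a supremum over perturbed trajectories and smoothing it is a technique from converse Lyapunov theory [6, 10]. Here it must also preserve the growth of $\|r\|^2$.

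**Theorem 3.2** *Assume (A1)–(A3).*

*(a) If $\mathcal H$ is inversely regular, then $r$ has a zero, and there are $\Psi\in C^\infty(\mathbb R^n)$ and $c_1,c_2>0$ such that, for all $x\in\mathbb R^n$ and all $d\in D(x)$,*
$$c_1\|r(x)\|^2\le\Psi(x)\le c_2\|r(x)\|^2,\qquad\nabla\Psi(x)^Td\le-\tfrac32\Psi(x).\tag{6}$$
*The same holds for $r-y$ in place of $r$, for every $y\in\mathbb R^n$.*

*(b) If $\mathcal H$ is not inversely regular, then there are $x$ and $y\ne r(x)$ such that no differentiable function has a negative derivative at $x$ along all Newton directions of $r-y$.*

**Proof.** (a) Put $\varepsilon=1/12$, $\Omega=\{x\mid r(x)\ne0\}$ and $W=\log\|r\|$ on $\Omega$.

*Step 1: compact subsets of $\Omega$.* Let $K\subset\Omega$ be compact and $0<\eta\le\varepsilon$. We construct a smooth function $U$ such that
$$|U(x)-W(x)|\le\eta,\qquad\nabla U(x)^Td\le-1+\varepsilon\qquad\forall x\in K,\ d\in D(x).\tag{7}$$
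Choose a bounded open set $O\supset K$ whose closure lies in $\Omega$. By Lemma 3.1, there is a $\delta\in(0,1)$ such that $W(x^N)+\tau\le W(x^0)+\eta/2$ for all $\delta$-chains in $O$ of duration at most $2$. Any $\delta$-chain splits into pieces with durations in $[1,2]$ and at most one shorter piece. Since $\eta\le\varepsilon$, every $\delta$-chain in $O$ therefore satisfies
$$W(x^N)+(1-\varepsilon)\tau\le W(x^0)+\eta/2 .$$

Let $V(x)$ be the supremum of the left-hand side over all $\delta$-chains in $O$ starting at $x$. Then $W\le V\le W+\eta/2$ on $O$. Small translates of a $\delta$-chain in $O$ are again such chains, so $V$ is lower semicontinuous and hence measurable.

Let $0<\delta'<\min\{\delta,\operatorname{dist}(K,\mathbb R^n\setminus O)\}$, $x\in K$ and $d\in D(x)$. For all sufficiently small $t>0$ and all $\|w\|\le\delta'$, the step from $x+w$ to $x+w+td$ can be placed in front of any chain starting at the latter point. Hence
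$$V(x+w)\ge V(x+w+td)+(1-\varepsilon)t .$$
Extend $V$ by zero outside $O$, and let $U$ be its convolution with a smooth probability density supported in $\|w\|\le\delta'$. Integrating the last inequality and letting $t\to0$ gives the second part of (7). The first part holds if $\delta'$ is small enough.

*Step 2: all of $\Omega$.* Let $\{\theta_j\}_{j\ge1}$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports $K_j$. Let $m_j$ be the maximum of $|\nabla\theta_j(x)^Td|$ over $x\in K_j$ and $d\in D(x)$. Choose $U_j$ satisfying (7) on $K_j$ with $\eta=2^{-j}\varepsilon/(1+m_j)$, and put $U=\sum_j\theta_jU_j$. Then $|U-W|\le\varepsilon$. Since $\sum_j\nabla\theta_j=0$,
$$\nabla U^Td=\sum_j\theta_j\nabla U_j^Td+\sum_j(U_j-W)\nabla\theta_j^Td\le-1+2\varepsilon .$$

*Step 3: the zeros.* Let $r(x^*)=0$ and $\ell(x)=\log\|x-x^*\|$. By (4) and the remark following it, there are $R,C>0$ such that
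$$|\nabla\ell(x)^Td+1|\le\varepsilon,\qquad|U(x)-\ell(x)|\le C$$
for $0<\|x-x^*\|<R$ and $d\in D(x)$. We take these balls disjoint for different zeros.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $-\infty$, equals $1$ on $[\log R-1,\infty)$, and satisfies $|\chi'|\le\varepsilon/(2C)$. In the ball, replace $U$ by $\ell+\chi(\ell)(U-\ell)$. The resulting function $\widetilde U$ is smooth on $\Omega$, differs from $W$ by a bounded amount, and satisfies $\nabla\widetilde U^Td\le-1+3\varepsilon=-3/4$.

Set $\Psi=e^{2\widetilde U}$ on $\Omega$ and $\Psi=0$ elsewhere. Near each zero $x^*$ we have $\Psi(x)=\|x-x^*\|^2$. Thus $\Psi$ is smooth everywhere and satisfies (6). By (A3) it has a minimizer, which is a zero of $r$ by (6). Finally, $r-y$ satisfies (A1)–(A3) with the same $\mathcal H$.

(b) Let $Aw=0$, where $w\ne0$ and $A$ is a convex combination of inverses of matrices in $\mathcal H(x)$. For $y=r(x)-w$, the corresponding convex combination of the Newton directions $-H^{-1}w$ is zero. □

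For affine problems, the theorem identifies a class of matrices.

**Corollary 3.3** *Let $M$ have nonzero principal minors, and let $F(x)=Mx+q$. The following statements are equivalent.*

*(a) All convex combinations of the matrices $(I-P+PM)^{-1}$, with $P$ diagonal with entries in $\{0,1\}$, are nonsingular.*

*(b) For every box and every $q$, a smooth function satisfying (6) exists.*

*(c) For $X=\mathbb R^n_+$ and every $q$, some differentiable function has a negative derivative along all Newton directions at all points that are not solutions.*

**Proof.** The residual is a continuous selection of finitely many nonsingular affine functions, so (A1)–(A3) hold. Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that a convex combination in (a) annihilates a vector $w\ne0$. Take $x=w$ and $q=w-Mw$. Then $x=F(x)=r(x)=w$, and every $P$ occurs in (2). Hence $0\in\operatorname{conv}D(x)$, and (c) fails. □

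Every matrix satisfying (a) is a $P$-matrix, because the determinant has constant sign on a convex set of nonsingular matrices containing $I$. The class contains all $M$ for which $\Delta M$ is positive definite for some positive diagonal $\Delta$. To see this, use the inner product defined by $\Delta$ in (5).

However, the class does not contain all $P$-matrices. Our example belongs to the family that Ben Gharbia and Gilbert [2] used to make full Newton steps cycle.

**Example 3.4** Let $X=\mathbb R^3_+$ and
$$M=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix},\qquad q=\begin{pmatrix}3\\3\\3\end{pmatrix}.$$
The principal minors of $M$ are $1$ and $28$. At $x=-(1,1,1)^T$, the Newton directions include $(-2,1,1)^T$ and its two cyclic shifts. Their sum is zero. Since $I-M$ is nonsingular, all three come from matrices in $\partial_Br(x)$. Thus, under the uniform $P$-property used in [13], no choice of $\Psi$ need make all Newton directions descent directions.

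In this example every constant step size $t\in(0,1]$ also admits a cycle. With $s=1-t$, let
$$x=-\frac{3}{1+s+s^2}\,(1,s^2,s)^T .$$
Then $F_2(x)<x_2$, while $F_i(x)>x_i$ for $i=1,3$. Hence $x+d=(0,-3,0)^T$, and $x+td=-3(s,1,s^2)^T/(1+s+s^2)$ is a cyclic shift of $x$.

The D-gap function and the Fischer–Burmeister merit function have the form $\psi(x,F(x))$ with $\psi$ independent of $F$. No function of this form works for all strongly monotone problems.

**Proposition 3.5** *Let $\psi:\mathbb R^2\times\mathbb R^2\to\mathbb R$ be continuously differentiable, with $\psi(x,f)=0$ if and only if $\min\{x,f\}=0$. Then, for $X=\mathbb R^2_+$ and some $F(x)=Mx+q$ with $M$ symmetric positive definite, $\psi(x,F(x))$ has a positive derivative along some Newton direction.*

**Proof.** Suppose not. Whenever $d^Te>0$, there is a symmetric positive definite $M$ with $Md=e$, and $q$ can be chosen to give $F(x)$ any value $f$.

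Let $x<0$ and $f\ge x$, so that $r(x)=x$. With $P=0$ we have $d=-x$. Thus $\nabla_f\psi^Te$ is bounded above on the half-plane $x^Te<0$, and so $\nabla_f\psi=\beta x$ for some scalar $\beta=\beta(x,f)$.

If also $f_1=x_1$, we may take $P=\operatorname{diag}(1,0)$, $d=(d_1,-x_2)^T$ and $e=(-x_1,e_2)^T$, subject only to $x_1d_1+x_2e_2<0$. The same argument shows that $(\partial\psi/\partial x_1,\partial\psi/\partial f_2)$ is a multiple of $x$. Hence $\partial\psi/\partial x_1=\beta x_1$ at such points.

The first identity shows that $\psi(x,\cdot)$ is constant on the segment $\{f\ge x\mid x^Tf=0\}$. Therefore
$$\psi(x,0)=\psi\big(x,(x_1,-x_1^2/x_2)^T\big).$$
The derivative of the right-hand side with respect to $x_1$ is $\beta x_1+\beta x_1-2\beta x_1=0$. By symmetry, $\psi(x,0)$ does not depend on $x_2$ either. Letting $x\to0$ gives $\psi(x,0)=0$ for all $x<0$, a contradiction. □

## 4 Algorithm and Convergence

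Throughout this section we assume (A1)–(A3) and inverse regularity, and $\Psi$ denotes the function from Theorem 3.2. Its existence implies that sufficient damping alone gives global convergence.

**Proposition 4.1** *For every $c>0$ there is a $\bar t\in(0,1)$ such that*
$$\Psi(x+td)\le(1-t)\Psi(x)\qquad\text{whenever }\Psi(x)\le c,\ d\in D(x),\ 0\le t\le\bar t .$$
*In particular, if $\Psi(x^0)\le c$, then $r(x^k)\to0$ for every iteration $x^{k+1}=x^k+t_kd^k$ with $d^k\in D(x^k)$, $0\le t_k\le\bar t$ and $\sum_kt_k=\infty$.*

**Proof.** The level set is compact, and on it $\|d\|^2$ is bounded by a constant multiple of $\Psi(x)$. By Taylor's formula and (6), there is a $C$ such that $\Psi(x+td)\le(1-\frac32t+Ct^2)\Psi(x)$ on this set for all $t\in[0,1]$. □

The following algorithm finds the required damping by trial. Its first trial is always the full Newton step, accepted by a test of the kind used in [13].

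**Algorithm 4.2** (*Damped Newton Method without Gradient Steps*)

(S.0) Choose $x^0\in\mathbb R^n$ and set $k:=0$.

(S.1) If $r(x^k)=0$, stop. Otherwise set $j:=0$.

(S.2) Starting from $y^0:=x^k$, take up to $4^j$ steps
$$y^{i+1}:=y^i+2^{-j}d^i,\qquad d^i\in D(y^i)\text{ arbitrary}.$$
As soon as a point $y^i$ satisfies $\|r(y^i)\|\le\frac12\|r(x^k)\|$, set $x^{k+1}:=y^i$ and $k\leftarrow k+1$, and go to (S.1).

(S.3) Set $j\leftarrow j+1$ and go to (S.2).

**Theorem 4.3** *Assume (A1)–(A3) and inverse regularity; for instance, let $F$ be strongly monotone and $\Pi$ semismooth. For every $x^0$, Algorithm 4.2 is well defined, and the number of linear systems solved in one iteration is bounded independently of $k$. Either the algorithm stops at a zero of $r$, or the following statements hold:*

*(a) the sequence $\{x^k\}$ converges to a zero $x^*$;*

*(b) eventually each iteration is one full Newton step, and the convergence is Q-superlinear;*

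*(c) the convergence is Q-quadratic if the remainder in (A2) at $x^*$ is $O(\|x'-x^*\|^2)$, as it is when $\Pi$ is strongly semismooth and $F'$ is locally Lipschitzian.*

*If $X$ is a box and $F$ is affine, the algorithm stops after finitely many steps.*

**Proof.** Take $\bar t$ from Proposition 4.1 with $c=c_2\|r(x^0)\|^2$. All iterates $x^k$ satisfy $\Psi(x^k)\le c$. If $2^{-j}\le\bar t$, then $4^j$ steps in (S.2) lead to a point $y$ with
$$\|r(y)\|^2\le(c_2/c_1)\,e^{-2^j}\|r(x^k)\|^2 .$$
Hence $j$ stays below a bound independent of $k$.

If the sequence is infinite, then $r(x^k)\to0$, so some zero $x^*$ is an accumulation point. By (4), a full step from any point close enough to $x^*$ at least halves both $\|x-x^*\|$ and $\|r(x)\|$. This proves (a) and (b). Under the hypothesis of (c), the right-hand side of (4) is $O(\|x-x^*\|^2)$. For a box and an affine $F$, it vanishes near $x^*$, because every affine piece that is active at $x$ is then also active at $x^*$. □

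## 5 Step Sizes Independent of the Dimension

The number $\bar t$ was obtained by compactness and could deteriorate as $n$ grows. We now show that, for strongly monotone problems on a box $X=[l,u]$, there is a safe constant step size that does not. We measure strong monotonicity by a number $\kappa\ge4$ such that
$$\|h+F'(x)h\|^2\le\kappa\,h^TF'(x)h\qquad\forall x,h\in\mathbb R^n.\tag{8}$$
If $F$ has modulus $\mu$ and Lipschitz constant $L$, one may take $\kappa=(1+L)^2/\mu$. By (5) and (8), every $d\in D(x)$ satisfies
$$\max\{\|d\|,\ \|d-F'(x)d\|\}\le\|d+F'(x)d\|\le\kappa\|r(x)\|.\tag{9}$$

We need an inequality of Hardy type. The *dyadic subintervals* of a closed interval are the interval itself and the closed intervals obtained by repeated halving.

**Lemma 5.1** *Let $z$ be a real Lipschitzian function on a compact interval $J_0$. Then*
$$\sum_J\frac1{|J|}\Big(\int_Jz'\Big)^2\le12\int_{J_0}(z')^2,$$
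*where the sum is over the dyadic subintervals that contain a zero of $z$.*

**Proof.** For $J=[a,b]$, put $Q(J)=(z(a)^2+z(b)^2)/|J|$ if $J$ contains a zero, and $Q(J)=3(z(b)-z(a))^2/|J|$ otherwise. By the Cauchy–Schwarz inequality, $Q(J)\le3\int_J(z')^2$.

Let $J_1,J_2$ be the halves of $J$. If $J$ contains no zero, then $Q(J_1)+Q(J_2)\ge Q(J)$. If it contains a zero, then $Q(J_1)+Q(J_2)\ge\frac32Q(J)$. This is clear if both halves contain a zero, and otherwise follows from $\xi^2+3(\zeta-\xi)^2\ge\frac34\zeta^2$.

Summing over successive generations shows that the sum of $Q(J)$ over all intervals with a zero is at most $6\int_{J_0}(z')^2$. For these intervals, $(z(b)-z(a))^2/|J|\le2Q(J)$. □

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $X$ be a box, let (8) hold, and let $F'$ have Lipschitz constant $\Lambda\ge0$. If*
$$0<t\le\frac{\kappa^{-C\kappa}}{1+\Lambda\|r(x^0)\|},$$
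*then every sequence $x^{k+1}=x^k+td^k$ with $d^k\in D(x^k)$ satisfies*
$$\|r(x^k)\|\le2e^{-kt/2}\|r(x^0)\|\qquad\forall k.$$

**Proof.** Write $r^k=r(x^k)$ and $\rho=\|r^0\|$. Put
$$\theta=\tfrac1{300},\quad m=\lceil96\kappa\rceil,\quad p=\lceil\log_2(225\kappa^2)\rceil,\quad N=2^{mp},\quad\tau=Nt .$$
For a suitable $C$ we have $\tau\le\theta/(\kappa^3(1+\Lambda\rho))$. We shall prove that
$$\|r^k-r^0\|\le3\kappa\rho\,kt\quad(k\le N),\qquad\|r^N\|\le(1-\tau/2)\rho.\tag{10}$$
Applying (10) to successive groups of $N$ steps gives the theorem.

*Step 1: freezing the Jacobian.* Let $M=F'(x^0)$ and
$$e^k=\big(F(x^{k+1})-F(x^k)\big)/t,\qquad v^k=d^k-e^k,\qquad z^k=x^k-F(x^k),$$
so that $z^{k+1}=z^k+tv^k$. Suppose that the first inequality in (10) holds up to an index $k<N$. The residuals up to that index have norm at most $2\rho$, so by (9) the directions have norm at most $2\kappa\rho$. Therefore $e^k$ differs from each of $F'(x^k)d^k$ and $Md^k$ by at most
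$$4\kappa^2\Lambda\rho^2\tau\le4\theta\rho/\kappa .$$
In particular, $\|d^k\pm e^k\|\le3\kappa\rho$. Now $2r^k=x^k+F(x^k)-(2\Pi-I)(z^k)$, and $2\Pi-I$ is nonexpansive. Hence $\|r^{k+1}-r^k\|\le3\kappa\rho t$, and the first part of (10) follows by induction.

Let $P_k$ be the matrix used in (2) at step $k$, and put $a^k=P_kv^k$ and $b^k=v^k-a^k$. Then $(a^k)^Tb^k=0$. The Newton equation reads $P_k(d^k-F'(x^k)d^k)=d^k+r^k$. Consequently,
$$a^k=d^k+r^0+\alpha^k,\qquad b^k=-(Md^k+r^0+\beta^k),\qquad\|\alpha^k\|,\|\beta^k\|\le\omega:=9\theta\rho/\kappa.\tag{11}$$

*Step 2: a variance estimate.* Regard $d,v,a,b,\alpha,\beta$ as step functions on $[0,\tau]$, and interpolate the points $z^k$ linearly, so that $z'=v$. Let $J$ be a dyadic subinterval of length at least $t$. Write $\langle\cdot\rangle$ for the mean over $J$, and let $\tilde d=d-\langle d\rangle$, and similarly for the other functions. Let $\mathcal C(J)$ be the set of indices $i$ for which $z_i$ takes the value $l_i$ or $u_i$ on $J$.

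If $i\notin\mathcal C(J)$, then one of $a_i$ and $b_i$ vanishes on all steps in $J$. For every $i$ we have $\langle a_i\rangle\langle b_i\rangle\le\langle v_i\rangle^2/4$. Since $\langle a^Tb\rangle=0$, (11) gives
$$\big\langle(\tilde d+\tilde\alpha)^T(M\tilde d+\tilde\beta)\big\rangle=\langle a\rangle^T\langle b\rangle\le\frac Y4,\qquad Y:=\sum_{i\in\mathcal C(J)}\langle v_i\rangle^2 .$$
Put $\sigma^2=\langle\|\tilde d+M\tilde d\|^2\rangle$. The norms of $\tilde d$, $M\tilde d$ and $\tilde d-M\tilde d$ are at most $\|\tilde d+M\tilde d\|$. Thus (8) yields
$$\sigma^2/\kappa\le Y/4+2\omega\sigma+\omega^2,$$
and so $\sigma^2\le\kappa Y/2+5\kappa^2\omega^2$. Since $v$ differs from $d-Md$ by at most $\omega$,
$$\langle\|\tilde v\|^2\rangle\le2\sigma^2+2\omega^2\le\kappa Y+11\kappa^2\omega^2\le\kappa Y+\rho^2/100.\tag{12}$$

*Step 3: passing to finer scales.* For $0\le j\le mp$, define
$$B_j=\frac1\tau\sum_J\sum_{i\in\mathcal C(J)}\int_Jv_i^2,\qquad T_j=\frac1\tau\sum_J\sum_{i\in\mathcal C(J)}\frac1{|J|}\Big(\int_Jv_i\Big)^2,$$
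where $J$ runs through the dyadic intervals of length $2^{-j}\tau$. The sequence $B_j$ is nonincreasing, and $B_0\le9\kappa^2\rho^2$. By (12),
$$B_j\le2\kappa T_j+\rho^2/100 .$$
Lemma 5.1, applied to $z_i-l_i$ and $z_i-u_i$ for the finite bounds, gives $\sum_{j'\ge j}T_{j'}\le24B_j$. Hence
$$mB_{j+m}\le\sum_{j'=j+1}^{j+m}B_{j'}\le48\kappa B_j+m\rho^2/100 .$$
Thus $B_{j+m}\le B_j/2+\rho^2/100$, and therefore
$$B_{mp}\le2^{-p}\,9\kappa^2\rho^2+\rho^2/50\le\rho^2/16 .$$

*Step 4: the residual.* Write $\Pi(z^{k+1})-\Pi(z^k)=t(a^k+f^k)$. Then $|f^k_i|\le|v^k_i|$, and $f_i^k=0$ unless $i\in\mathcal C([kt,(k+1)t])$. By the Cauchy–Schwarz inequality, $t\sum_{k<N}\|f^k\|\le\tau\sqrt{B_{mp}}\le\tau\rho/4$. By (11),
$$r^{k+1}-r^k=-t(r^0+\alpha^k+f^k).$$
Summation gives $\|r^N\|\le(1-\tau)\rho+\tau\omega+\tau\rho/4\le(1-\tau/2)\rho$. □

Under these hypotheses, Algorithm 4.2 halves the residual with at most $\kappa^{O(\kappa)}(1+\Lambda\|r(x^0)\|)^2$ linear systems, whatever the dimension.

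We next show that the exponent in Theorem 5.2 has the right order, already for linear complementarity problems. As in the study of the heavy-ball method in [11], we construct a cycle by harmonic analysis and then fit a problem to it.

Let $X=\mathbb R^n_+$. In the variables $w=x+F(x)$ and $z=x-F(x)$, we have $2r=w-|z|$ componentwise. With $\sigma=2P_{ii}-1$, one component of the equation for a Newton step of size $t$ reads
$$w_{k+1}-w_k-\sigma_k(z_{k+1}-z_k)=-t(w_k-|z_k|),\qquad\sigma_k\in\{-1,1\},\quad\sigma_kz_k=|z_k|.\tag{13}$$
We call a pair $(z,w)$ of real $N$-periodic sequences *admissible* if it satisfies (13) for some periodic signs $\sigma_k$. For $y=|z|-w$, equation (13) becomes
$$y_{k+1}=(1-t)y_k+|z_{k+1}|-\sigma_kz_{k+1}.\tag{14}$$
In particular, $(z,|z|)$ is admissible whenever $z_kz_{k+1}\ge0$ for all $k$.

Let $\hat z(m)=N^{-1}\sum_kz_ke^{-2\pi\mathrm imk/N}$ and $\lambda=(1-4/\kappa)^{1/2}$. The *surplus* of a pair at frequency $m$ is
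$$\lambda^2|\hat w(m)|^2-|\hat z(m)|^2 .$$

**Lemma 5.3** *Suppose that finitely many admissible pairs, not all constant, have nonnegative total surplus at every frequency $1\le m\le N/2$. Then there is a linear complementarity problem satisfying (8) on which Newton's method with step size $t$ has a nonconstant cycle.*

**Proof.** Use all $N$ time shifts of all pairs as the components of vector sequences $Z_k$ and $W_k$. If real numbers $c_0,\dots,c_{N-1}$ have sum zero, Parseval's identity and the hypothesis give
$$\Big\|\sum_kc_kZ_k\Big\|\le\lambda\Big\|\sum_kc_kW_k\Big\| .$$
Hence there is a matrix $S$ with $\|S\|\le\lambda$ and $Z_k-Z_0=S(W_k-W_0)$ for all $k$.

Put $M=(I-S)(I+S)^{-1}$ and $x^k=(W_k+Z_k)/2$. For a suitable $q$, we have $Mx^k+q=(W_k-Z_k)/2$ for all $k$. By (13), the points $x^k$ form a cycle of Newton steps of size $t$. Finally, if $h=(I+S)\xi$, then $\|h+Mh\|^2=4\|\xi\|^2$ and $h^TMh=\|\xi\|^2-\|S\xi\|^2\ge4\|\xi\|^2/\kappa$. This is (8). □

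**Theorem 5.4** *For every sufficiently large $\kappa$, there are a linear complementarity problem satisfying (8), a step size $0<t\le\kappa^{-\kappa/40}$, and a nonconstant periodic sequence with $x^{k+1}=x^k+td^k$ and $d^k\in D(x^k)$.*

**Proof.** Let $\eta=2\pi/2^a\le1/2$, where the integer $a$ is an absolute constant fixed below. Put
$$\varepsilon=\kappa^{-1/2},\quad p=\lfloor(\kappa\log\kappa)/25\rfloor,\quad K=2^p,\quad N=2^{a+p},\quad t=2\pi/N=\eta/K .$$
For large $\kappa$, we have $t\le\kappa^{-\kappa/40}\le\varepsilon^6$ and $\lambda^{2p}\ge e^{-5p/\kappa}\ge\varepsilon^{2/5}$. Also $\lambda^2=1-4\varepsilon^2$.

We use three kinds of pairs. The first turns a surplus at frequency $1$ into a surplus at all even frequencies. The second converts part of that surplus into a fast oscillation. The third uses the oscillation to produce the surplus at frequency $1$. Throughout, $1\le m\le N/2$.

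*The first pair.* Let $z_k=\frac12\sqrt{\varepsilon\eta}\cos kt$ and $w=|z|$. This pair is admissible because $4$ divides $N$. For $c_k=|\cos kt|$, the expression $c_{k+1}+c_{k-1}-2c_k\cos t$ equals $2\sin t$ at $k\equiv\pm N/4$ and vanishes elsewhere. Thus, for even $m$,
$$|\hat c(m)|=\frac{2\sin t}{N(\cos t-\cos mt)}\ge\frac1{2m^2}.$$
The surplus is therefore at least $\varepsilon\eta/(32m^4)$ for even $m$. It equals $-\varepsilon\eta/16$ for $m=1$ and vanishes for the other odd $m$.

*The folding pairs.* Let $s^0$ be the sequence of period $N/2$ with $s^0_k=\max\{K-|k|,0\}$ for $|k|\le N/4$. Define
$$s^{j+1}=2^{p-j-1}-|s^j-2^{p-j-1}|,\qquad0\le j<p .$$
Each $s^j$ has integer values in $[0,2^{p-j}]$. Modulo $N/2$, it changes by one at each step between $-K$ and $K$, and it vanishes for $K\le|k|\le N/4$. Hence $s:=s^p$ is, modulo $N/2$, the indicator of the odd $k$ with $|k|<K$.

For $0\le j<p$, take the admissible pair
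$$z=\varepsilon^{3/4}\lambda^jt\,(s^j-2^{p-j-1}),\qquad w=|z| .$$
The total surplus of these pairs telescopes to $\varepsilon^{3/2}t^2(\lambda^{2p}|\hat s(m)|^2-|\hat s^0(m)|^2)$, which vanishes for odd $m$. The second differences of $s^0$ have absolute sum $8$ over $N$ steps, so $t|\hat s^0(m)|\le\pi/m^2$. For even $m$ and large $\kappa$, the total surplus is thus at least
$$2\varepsilon^2t^2|\hat s(m)|^2-\pi^2\varepsilon^{3/2}/m^4.\tag{15}$$

*The last pair.* Fix an even smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g$ be $\pi$-periodic with $g(\vartheta)=(1-\cos\vartheta)\varphi(\vartheta/\eta)$ for $|\vartheta|\le\pi/2$. Put
$$b_k=1-\cos kt-g(kt),\qquad z=b-\varepsilon ts .$$
The coefficients $\hat b(m)$ are real, $\hat b(1)=-1/2$, and $\hat b(m)=0$ for odd $m\ge3$. We have $g''=O(1)$ and $g'''=O(1/\eta)$, and $g$ is supported within $2\eta$ of the multiples of $\pi$. Taking second and third differences gives an absolute constant $C_0$ with
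$$|\hat b(m)|\le C_0\min\{\eta/m^2,\ 1/m^3\}\qquad(m\ge2).\tag{16}$$
We now fix $a$ so that $C_0\eta\le1/128$.

Let $\iota$ be the indicator, modulo $N$, of the odd $k$ with $|k|<K$. Then $z_k=-\varepsilon t$ where $\iota_k=1$, $z_k=0$ at the neighbouring indices, and $z_k\ge0$ elsewhere. Choose $\sigma_k=1-2\iota_k$. Equation (14) becomes
$$y_{k+1}=(1-t)y_k+2\varepsilon t\,\iota_{k+1}.$$
Let $y$ be its periodic solution, and put $w=|z|-y$. For $m<1/\varepsilon$,
$$\hat y(m)=\frac{2\varepsilon t}{1-(1-t)e^{-\mathrm imt}}\cdot\frac{\sin m\eta}{N\sin mt}=\frac{\varepsilon\sin m\eta}{\pi m(1+\mathrm im)}+O(t).$$
Both $z$ and $|z|$ differ from $b$ by at most $t$. For $m<1/\varepsilon$, the surplus of this pair is therefore at least
$$-4\varepsilon^2\hat b(m)^2-2\lambda^2\hat b(m)\frac{\varepsilon\sin m\eta}{\pi m(1+m^2)}-O(t).\tag{17}$$

*The total surplus.* There are four cases.

- For $m=1$, (17) is at least $\varepsilon\eta/8$ when $\kappa$ is large. This covers the deficit of the first pair.
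- For odd $m\ge3$, every pair has $\hat z(m)=0$.
- For even $m<1/\varepsilon$, (16) and $t\le\varepsilon^6$ show that (17) is at least $-(\varepsilon\eta/64+O(\varepsilon^2))/m^4$.
- For even $m\ge1/\varepsilon$, (16) shows that the surplus of the last pair is at least
$$-|\hat z(m)|^2\ge-2C_0^2\varepsilon^2/m^4-2\varepsilon^2t^2|\hat s(m)|^2 .$$

In both even cases, adding (15) and the surplus of the first pair gives at least
$$\big(\varepsilon\eta/64-O(\varepsilon^{3/2})\big)/m^4,$$
uniformly in $m$. This is positive for large $\kappa$, so Lemma 5.3 applies. □

Theorem 5.4 also restricts the possible merit functions. On the problem just constructed, suppose that $\nabla\Psi(x)^Td\le-\|r(x)\|^2$ for all $x$ and all $d\in D(x)$, and that $\nabla\Psi$ has Lipschitz constant $L_\Psi$. The residual is nonzero along the cycle, and some step of the cycle does not decrease $\Psi$. By (9), this forces $L_\Psi\ge2/(\kappa^2t)\ge2\kappa^{\kappa/40-2}$.

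## 6 Final Remarks

Under (A1)–(A3), inverse regularity is the exact condition for all Newton directions to descend on a smooth merit function, for every right-hand side. Strongly monotone problems with a semismooth projection satisfy it, while some $P$-matrix problems do not. We do not claim that it is necessary for the convergence of any particular step size rule.

For affine box constrained problems satisfying (8), the threshold below which all constant step sizes are safe, in all dimensions and for all choices of Newton matrices, is $\kappa^{-\Theta(\kappa)}$. This is a worst-case bound, and it is far weaker than the polynomial bounds available for projection methods. Algorithm 4.2 uses short steps only after longer ones have failed. We have not tested it numerically.

Two questions remain open. The problems in Theorem 5.4 have dimension of order $t^{-1}\log(1/t)$, so a step size that is inverse polynomial in both $n$ and $\kappa$ might still be safe. It would also be useful to describe the matrix class of Corollary 3.3 without reference to all $2^n$ Newton matrices.
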